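# A Newton method for monotone Nash equilibrium problems with separately self-concordant objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complexity bounds for Newton's method in games usually assume a bound on the third derivatives that couple the players. We show that two-player zero-sum games need no such bound. If each objective is self-concordant in its player's own variable, then the error in linearizing the first-order conditions along a short step $h$ is $O(\|h\|^2\log(1/\|h\|))$ in local norms. The constant is absolute, and the logarithm cannot be removed. Consequently, if an equilibrium exists, a Newton continuation method reaches accuracy $\varepsilon$ from any starting point in $O(\sqrt E+\log\log(1/\varepsilon))$ iterations, where $E$ is the inner product of the initial residual and the initial error. The bound involves neither the dimension, nor a condition number, nor any bound on mixed derivatives. In high dimension, no deterministic method using local information improves on $\sqrt E$. The same bound holds for general-sum games that are self-concordant along every line. It also holds for separately self-concordant general-sum games, with a constant depending on a relative monotonicity modulus and on the mixed third derivatives of the sum of the objectives. For constrained zero-sum games in which each objective is compatible with its player's own barrier, we obtain an $O(\sqrt\nu\log(1/\varepsilon))$ bound, where $\nu$ is the barrier parameter.

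**MSC** 65K05, 90C33, 90C51, 90C60, 91A10

## 1 Introduction

We consider the two-player Nash equilibrium problem (NEP)

$$\underset{x_1\in X_1}{\text{Minimize}}\ f_1(x_1,x_2),\qquad\qquad \underset{x_2\in X_2}{\text{Minimize}}\ f_2(x_1,x_2),\tag{1}$$

where $X_i\subset\mathbb R^{n_i}$ is open and convex and $f_1,f_2$ are three times continuously differentiable on $X:=X_1\times X_2$. When each objective is convex in its player's variable, the equilibria are the zeros of $g:=(\nabla_{x_1}f_1,\nabla_{x_2}f_2)$.

Bueno, Haeser and Kolossoski [1] interpret the Newton step for $g=0$ as the equilibrium of a quadratic game in which each player responds to a prediction of the opponent's step. Their analysis isolates a difficulty that is absent from optimization. The step is useful only if a player's gradient can be predicted accurately as the *opponent* moves, and smoothness of the player's own problem does not appear to control this. They assume a bound on the prediction error, and they ask when the step-sizes stay away from zero, as they do in optimization.

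Similar assumptions appear throughout the second-order theory of games. Competitive gradient descent [2] is designed for strong interactions, but its analysis assumes that the whole Hessian is Lipschitz continuous. The Newton and quasi-Newton extragradient methods of [3, 4] assume a Lipschitz Jacobian. The recent higher-order complexity bounds of [5, 6] likewise involve the Lipschitz constant of a full derivative tensor.

The closest earlier results are the affine-invariant ones. Nesterov and Nemirovskii [7, Chapter 7] analyze Newton's method for monotone operators whose second derivative is bounded, in local norms, on all triples of directions. Nemirovski [8] treats convex-concave functions whose third derivative is bounded, in local norms, in all joint directions. Both definitions bound the mixed third derivatives.

In this paper we show that the minimization structure of the game can supply this control. Our results are as follows.

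* **Regularity.** In a zero-sum game, self-concordance of each objective in its own variable implies a linearization estimate with absolute constants. It falls short of the estimate in optimization by one logarithm (Theorem 3.1). This loss is unavoidable, and such games need not satisfy the condition of [8] with any uniform constant (Example 5.1).
* **Complexity.** If such a game has an equilibrium $x^*$, then $O(\sqrt E+\log\log(1/\varepsilon))$ Newton iterations suffice from any $x^0$, where $E=g(x^0)^T(x^0-x^*)$ (Theorem 4.1). In terms of the initial duality gap $G$, the first term can be replaced by $1+\sqrt G$ times a logarithm. An interior-point bound for constrained zero-sum games follows (Corollary 4.1).
* **Optimality.** In dimension of order $\sqrt E$, every deterministic method needs $\Omega(\sqrt E)$ evaluations on this class, even with access to derivatives of all orders (Theorem 4.2).
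* **General-sum games.** The regularity estimate and the $\sqrt E$ bound extend to games that are strongly monotone relative to the players' own Hessians. Only the mixed third derivatives of $f_1+f_2$ need to be bounded. Both results also hold, with absolute constants, if the trilinear condition of [7] is imposed only along lines.

The key step is a Harnack-type inequality: in a monotone game with separately self-concordant objectives, a short move by one player changes the other player's Hessian by at most an absolute factor (Lemma 3.1).

The other ingredients have classical precedents. The passage from separate to joint smoothness goes back to Bernstein; see [9] and Journé [10]. The control of a vector field by its symmetric derivative is in the spirit of Korn's inequality and of John [11]. The path that we follow is that of the global Newton method [12]. Dvurechensky and Nesterov [13] used it to obtain square-root bounds for self-concordant minimization. The lower bound uses the resisting-oracle and chain techniques of [14, 15].

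Section 2 presents the assumptions and the algorithm. Section 3 proves the linearization estimate and shows that the algorithm is well defined. Section 4 contains the upper and lower complexity bounds. Section 5 gives examples, and Section 6 concludes.

**Notation.** The opponent of player $i$ is $\neg i$. A direction is *unilateral* if it has the form $(h_1,0)$ or $(0,h_2)$. We write $\nabla^3f(x)[\cdot,\cdot,\cdot]$ for the third derivative and $|\cdot|$ for the Euclidean norm. The shift and difference operators are $(T_hb)(y)=b(y+h)$ and $\Delta_h=T_h-1$. The letters $C,c$ and the symbol $O(\cdot)$ refer to positive absolute constants.

## 2 A Newton Algorithm for the Two-Player Nash Equilibrium Problem

Let

$$J:=\nabla g,\qquad S:=\tfrac12(J+J^T),\qquad D:=\operatorname{diag}(\nabla^2_{x_1x_1}f_1,\nabla^2_{x_2x_2}f_2).$$

Then

$$h^TSh=h^TDh+h_1^T\,\nabla^2_{x_1x_2}(f_1+f_2)\,h_2.\tag{2}$$

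A function $\varphi$ on an open interval is *self-concordant* if $\varphi''>0$, $|\varphi'''|\le2(\varphi'')^{3/2}$, and $\varphi\to+\infty$ at each finite endpoint. A function on an open convex set is self-concordant if its restriction to every line is.

We work under either of the following assumptions.

**Assumption A.** There are $\mu\in(0,1]$ and $\beta\ge0$ such that the following hold at every $x\in X$, with the local norm $\|h\|_x:=(h^TD(x)h)^{1/2}$.

* (A1) For $i=1,2$, the function $f_i(\cdot,x_{\neg i})$ is self-concordant on $X_i$.
* (A2) $S(x)\succeq\mu D(x)$.
* (A3) $|\nabla^3(f_1+f_2)(x)[u,v,v]|\le\beta\|u\|_x\|v\|_x^2$ whenever $u$ and $v$ are unilateral directions of different players.

If the game is zero-sum, then (A2) and (A3) hold with $\mu=1$ and $\beta=0$, so **Assumption A reduces to (A1)**. The same is true whenever $f_1+f_2$ is a function of $x_1$ plus a function of $x_2$.

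**Assumption B.** For every $x\in X$ and $h\ne0$, the function $t\mapsto h^Tg(x+th)$ is the derivative of a self-concordant function on $\{t:x+th\in X\}$. In this case we set $\|h\|_x:=(h^TS(x)h)^{1/2}$, $\mu:=1$ and $\beta:=0$.

In both cases $\|\cdot\|_x^*$ denotes the dual norm, and

$$\kappa:=\frac{1+\beta}{\mu}\ge1.$$

The *regular* directions are the unilateral ones under Assumption A, and all directions under Assumption B.

Under either assumption,

$$\mu\|h\|_x^2\le h^TS(x)h\le2\|h\|_x^2.\tag{3}$$

For the upper bound under Assumption A, add (2) for $(h_1,h_2)$ and for $(h_1,-h_2)$, and use $S\succeq0$. By (3), $J(x)$ is nonsingular and

$$\|J(x)^{-1}p\|_x\le\mu^{-1}\|p\|_x^*.\tag{4}$$

Moreover, for $a,b\in X$,

$$s(a,b):=(g(a)-g(b))^T(a-b)=\int_0^1(a-b)^TS(b+t(a-b))(a-b)\,dt\ \ge0.\tag{5}$$

The inequality is strict if $a\neq b$, so there is at most one equilibrium.

We use three standard facts about self-concordant functions [7, Chapter 2], [16, Chapter 5].

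* (F1) Let $h$ be regular and $r=\|h\|_x$. If $r<1$, then $x+h\in X$ and $s(x+h,x)\le r^2/(1-r)$. Whenever $x+h\in X$, we have $s(x+h,x)\ge r^2/(1+r)$.
* (F2) A self-concordant $\Phi$ satisfies $|\nabla^3\Phi[h^1,h^2,h^3]|\le2\prod_j((h^j)^T\nabla^2\Phi\,h^j)^{1/2}$.
* (F3) Let $\lambda=(\nabla\Phi^T(\nabla^2\Phi)^{-1}\nabla\Phi)^{1/2}$ be the Newton decrement of $\Phi$ at $y$. Then $\Phi(y)-\inf\Phi\ge\lambda-\log(1+\lambda)$. If $\lambda\le1/2$, then also $\Phi(y)-\inf\Phi\le\lambda^2$.

Each player's Newton decrement is at most $\|g(x)\|_x^*$. Thus, if $\|g(x)\|_x^*\le\varepsilon\le1/2$, neither player can gain more than $\varepsilon^2$ by deviating from $x$. This is our stopping criterion.

To globalize Newton's method, fix $x^0$, put $g^0:=g(x^0)$, and give player $i$ the tilted objective $f_i(x)-t(g_i^0)^Tx_i$. For $t=1$ the equilibrium is $x^0$, and for $t=0$ we recover (1). The quadratic model of [1] for the tilted game has an equilibrium $d(t)$, given by

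$$\begin{pmatrix}\nabla^2_{x_1x_1}f_1(x)&\nabla^2_{x_1x_2}f_1(x)\\ \nabla^2_{x_2x_1}f_2(x)&\nabla^2_{x_2x_2}f_2(x)\end{pmatrix}d(t)=-\big(g(x)-tg^0\big).\tag{6}$$

In [1] the mixed blocks are damped to make the prediction reliable. We keep these blocks and control the step through the right-hand side.

**Algorithm 1.**

* **Step 0.** Choose $x^0\in X$, $\delta>0$ and $\varepsilon\in(0,1/4]$. Set $t_0:=1$ and $k:=0$.
* **Step 1.** If $\|g(x^k)\|^*_{x^k}\le\varepsilon$, stop.
* **Step 2.** With $d(t)$ given by (6) at $x=x^k$, let $t_{k+1}$ be the smallest $t\in[0,t_k]$ such that $\|d(t)\|_{x^k}\le\delta$.
* **Step 3.** Set $x^{k+1}:=x^k+d(t_{k+1})$ and $k:=k+1$. Go to Step 1.

Since $d(t)$ is affine in $t$, Step 2 requires one evaluation of $g$ and $J$, one factorization, and the solution of a scalar quadratic equation. The algorithm is invariant under invertible affine changes of each player's variables.

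## 3 Well Definiteness of the Algorithm

Throughout this section, Assumption A or Assumption B holds. Self-concordance compares the curvature in a direction only between points on a line with that direction. We first show that monotonicity extends the comparison to all nearby points.

**Lemma 3.1.** Let $C_0:=204^2$ and $\rho_0:=1/(12\cdot204^3)$. If $\|h\|_x\le\rho_0$, then $x+h\in X$ and

$$C_0^{-1}\|u\|_x\le\|u\|_{x+h}\le C_0\|u\|_x\qquad\text{for all }u.$$

**Proof.** Translate so that $x=0$. Let $u,v$ be regular, with $\|u\|_x,\|v\|_x\le1/2$. By (F1), the points $\pm u,\pm v$ belong to $X$. Hence so does their convex hull $Q$. Also by (F1),

$$s(u,-u)=2s(u,0)+2s(-u,0)\le2,$$

and likewise $s(v,-v)\le2$. Expanding the definition of $s$ gives the parallelogram identity

$$s(u,v)+s(u,-v)+s(-u,v)+s(-u,-v)=s(u,-u)+s(v,-v).$$

All terms are nonnegative, so $s(a,b)\le4$ for $a,b\in V:=\{\pm u,\pm v\}$.

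Let $Y$ be a finitely supported random point of $X$ with mean $y$, and let $Y'$ be an independent copy. Then

$$\mathbb E\,s(Y,y)=\mathbb E\big[g(Y)^T(Y-y)\big]=\tfrac12\,\mathbb E\,s(Y,Y').\tag{7}$$

Take $y,y'\in\frac13Q$. Mix, with equal weights, the uniform distribution on the four points $\pm u,\pm v$ and a distribution on $V$ with mean $2y$. The mixture has mean $y$ and gives each point of $V$ weight at least $1/8$. By (7),

$$s(a,y)\le16\qquad\text{for every }a\in V.$$

Next, $2y'-y\in Q$. Hence $y'$ is the mean of a distribution on $V\cup\{y\}$ that gives $y$ weight at least $1/2$. A second application of (7) yields

$$s(y,y')\le16\qquad\text{for all }y,y'\in\tfrac13Q.\tag{8}$$

Now let $h$ be regular with $\|h\|_x\le1/12$, and let $u$ be regular with $\|u\|_x=1/2$. Apply (8) with $v=6h$, $y=h$ and $y'=h+u/6$. By (F1), the number $r=\|u/6\|_{x+h}$ satisfies $r^2/(1+r)\le16$, so $r\le17$. Therefore

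$$\|u\|_{x+h}\le204\,\|u\|_x.$$

This holds for all regular $u$ by homogeneity. It then holds for all $u$, because under Assumption A the norms are block diagonal.

An arbitrary $h$ is a sum of two regular directions, each of norm at most $\|h\|_x$. Applying the last inequality twice gives $x+h\in X$ and $\|\cdot\|_{x+h}\le C_0\|\cdot\|_x$ whenever $\|h\|_x\le1/(12\cdot204)$. If $\|h\|_x\le\rho_0$, it follows that $\|h\|_{x+h}\le1/(12\cdot204)$. We may then exchange $x$ and $x+h$ to obtain the lower bound. $\square$

Set $\rho:=\rho_0/12$. The assumptions do not bound the second derivative of $g$, as Example 5.1 will show. They do bound certain finite differences.

**Lemma 3.2.** If $\|y-x\|_x\le\rho$ and $r:=\|h\|_x\le\rho$, then

$$\|g(y+h)-2g(y)+g(y-h)\|_x^*\le Cr,\tag{9}$$

$$\|\Delta_h^5g(y)\|_x^*\le C(1+\beta)r^2.\tag{10}$$

**Proof.** All points used below lie within $\|\cdot\|_x$-distance $12\rho$ of $x$. By Lemma 3.1, their local norms agree with $\|\cdot\|_x$ up to the factor $C_0$. Fix $u$ with $\|u\|_x\le r$.

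Direct expansion gives

$$\begin{aligned}u^T\big(g(y+h)-2g(y)+g(y-h)\big)={}&\tfrac12s(y+h,y-h)+2s(y,y+u)\\&-s(y+h,y+u)-s(y-h,y+u).\end{aligned}$$

Each term on the right is $O(r^2)$ by (3) and (5). This proves (9).

For (10), put $b:=u^Tg$. We must show that $\Delta_h^5b(y)=O((1+\beta)r^3)$. Self-concordance gives

$$\Delta_v^2(v^Tg)=O(\|v\|_x^3)\qquad\text{for regular }v.\tag{11}$$

*Under Assumption B.* Put $a:=h^Tg$. By (11), the functions $\Delta_h^2a$, $\Delta_u^2b$ and $\Delta_{h+u}^2(a+b)$ are $O(r^3)$. Difference operators commute, so

$$\Delta_h^2\Delta_{h+u}^2b=\Delta_h^2\Delta_{h+u}^2(a+b)-\Delta_{h+u}^2\Delta_h^2a=O(r^3).$$

Since $\Delta_h=\Delta_{h+u}-T_h\Delta_u$, we have

$$\Delta_h^5b=\Delta_h^2(\Delta_{h+u}-T_h\Delta_u)^3b.$$

Every term of the expansion contains $\Delta_h^2\Delta_{h+u}^2b$ or $\Delta_u^2b$. This proves (10).

*Under Assumption A.* By linearity and the symmetry between the players, we may take $u=(u_1,0)$. Write $h'=(h_1,0)$ and $h''=(0,h_2)$, and put

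$$a:=(h'')^Tg,\qquad w:=u_1^T\,\nabla^2_{x_1x_2}(f_1+f_2)\,h_2.$$

By (F2), (11) and (A3),

$$\Delta_{h'}^2b=O(r^3),\qquad \partial_u^2b=O(r^3),\qquad\Delta_{h''}^2a=O(r^3),\qquad\Delta_{h''}w=O(\beta r^3).\tag{12}$$

The definitions of $a$, $b$ and $w$ give $\partial_{h''}b+\partial_ua=w$. Integrate this identity over the points $z+\xi u+\eta h''$, with $|\xi|\le1/2$ and $0\le\eta\le1$:

$$\begin{aligned}\int_{-1/2}^{1/2}\Delta_{h''}b(z+\xi u)\,d\xi={}&\int_0^1\!\!\int_{-1/2}^{1/2}w(z+\xi u+\eta h'')\,d\xi\,d\eta\\&-\int_0^1\Big[a\big(z+\tfrac u2+\eta h''\big)-a\big(z-\tfrac u2+\eta h''\big)\Big]d\eta.\end{aligned}$$

Apply $\Delta_{h''}^2$ in the variable $z$. By (12), the right-hand side becomes $O((1+\beta)r^3)$. The bound on $\partial_u^2b$ and the midpoint rule give

$$\int_{-1/2}^{1/2}b(z+\xi u)\,d\xi=b(z)+O(r^3).$$

Consequently

$$\Delta_{h''}^3b=O((1+\beta)r^3).$$

Finally, $\Delta_h=\Delta_{h'}+T_{h'}\Delta_{h''}$. Every term in the expansion of $\Delta_h^5b$ therefore contains $\Delta_{h'}^2b$ or $\Delta_{h''}^3b$. This proves (10). $\square$

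For $\phi\in C[0,1]$, define

$$\omega_j(\phi,t):=\sup\{|\Delta_\tau^j\phi(\xi)|:\ 0<\tau\le t,\ \ 0\le\xi\le1-j\tau\}.$$

We use the following case of Marchaud's inequality [17, Chapter 2, Theorem 8.1]:

$$\omega_2(\phi,t)\le Ct^2\Big(\max_{[0,1]}|\phi|+\int_t^1\frac{\omega_5(\phi,\tau)}{\tau^3}\,d\tau\Big),\qquad0<t\le1.\tag{13}$$

**Theorem 3.1.** Suppose that Assumption A or Assumption B holds. There is an absolute constant $C_1\ge1$ such that, for all $x\in X$ and $0<\|h\|_x\le\rho$,

$$\|g(x+h)-g(x)-J(x)h\|_x^*\le C_1(1+\beta)\,\|h\|_x^2\log\frac1{\|h\|_x}.\tag{14}$$

**Proof.** Write $h=tv$, with $\|v\|_x=\rho$ and $t\in(0,1]$. Fix $e$ with $\|e\|_x=1$. Let $\phi$ be the function $\xi\mapsto e^Tg(x+\xi v)$ minus its affine interpolant at $0$ and $1$. By Lemma 3.2,

$$\omega_2(\phi,1/2)\le C,\qquad\omega_5(\phi,\tau)\le C(1+\beta)\tau^2.$$

Suppose that $|\phi|$ attains its maximum at some $\xi\le1/2$; the other case is symmetric. Since $\phi(0)=0$,

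$$|\phi(\xi)|\le|\phi(2\xi)-2\phi(\xi)+\phi(0)|\le C.$$

Thus (13) gives $\omega_2(\phi,\tau)\le C(1+\beta)\tau^2(1+\log(1/\tau))$.

Because $\phi$ is differentiable at $0$, we have the telescoping series

$$\phi(t)-\phi(0)-t\phi'(0)=\sum_{j\ge1}2^{j-1}\Delta^2_{t/2^j}\phi(0).$$

Its absolute value is at most

$$C(1+\beta)t^2\sum_{j\ge1}2^{-j}\big(1+j+\log(1/t)\big)=O\big((1+\beta)t^2(1+\log(1/t))\big).$$

The sum of the series equals $e^T(g(x+h)-g(x)-J(x)h)$. Since $t=\|h\|_x/\rho$ and $1+\log\rho<0$, taking the supremum over $e$ proves (14). $\square$

For $h=(0,d_2)$, the first block of (14) is the error in predicting the first player's gradient. Up to the logarithm, we have therefore derived the type of bound that [1] assumes. For zero-sum games, both its constant and its radius of validity are absolute.

Define

$$q(\lambda):=C_0C_1\kappa\,\lambda\log(1/\lambda),\qquad q(0):=0.$$

This function is increasing on $[0,\rho]$. From now on we take

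$$\delta:=\frac{c}{\kappa\log(2\kappa)},\tag{15}$$

where the absolute constant $c$ is small enough that $\delta\le\rho/2$ and $q(\delta)\le1/(10C_0^2)$ for every $\kappa\ge1$.

**Proposition 3.1.** Let $x\in X$, $p\in\mathbb R^{n_1+n_2}$ and $d=-J(x)^{-1}(g(x)-p)$. Suppose that $\lambda:=\|d\|_x\le\delta$. Then $x^+:=x+d$ belongs to $X$, and

$$\|g(x^+)-p\|^*_{x^+}\le\mu\,q(\lambda)\lambda,\qquad\|J(x^+)^{-1}(g(x^+)-p)\|_{x^+}\le q(\lambda)\lambda.\tag{16}$$

There is also a point $z\in X$ with $g(z)=p$ and

$$\|z-x^+\|_x\le\frac{\lambda}{9C_0}.\tag{17}$$

In particular, Algorithm 1 with the choice (15) is well defined.

**Proof.** We have $g(x^+)-p=g(x+d)-g(x)-J(x)d$. The first inequality in (16) follows from Theorem 3.1 and Lemma 3.1. The second follows from (4).

Continue Newton's method for $g=p$, with steps $d^0=d,d^1,d^2,\dots$. By (16), the length of $d^j$ in its own local norm is at most $(10C_0^2)^{-j}\lambda$. Applying Lemma 3.1 $j$ times gives $\|d^j\|_x\le(10C_0)^{-j}\lambda$. The iterates therefore converge to a point $z$ satisfying (17). Since $\|z-x\|_x\le2\delta\le\rho$, this point belongs to $X$. Passing to the limit in the Newton equation gives $g(z)=p$.

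In Algorithm 1, the value $t=t_k$ satisfies the inequality in Step 2. For $k=0$ this holds because $d(1)=0$. For $k\ge1$ it follows from (16) with $p=t_kg^0$. Hence $t_{k+1}$ exists and $x^{k+1}\in X$. $\square$

## 4 Convergence Analysis

Suppose that (1) has an equilibrium $x^*$. We measure the quality of the starting point by

$$E:=g(x^0)^T(x^0-x^*),\qquad G:=\sum_{i=1}^2\Big(f_i(x^0)-\inf_{x_i\in X_i}f_i(x_i,x^0_{\neg i})\Big).$$

Both quantities are nonnegative and affine invariant. The second is the Nikaido–Isoda gap, which is the duality gap in a zero-sum game.

**Theorem 4.1.** Suppose that Assumption A or Assumption B holds and that (1) has an equilibrium. From any $x^0\in X$, Algorithm 1 with the choice (15) stops after

$$O\Big(\frac{\kappa\log(2\kappa)}{\sqrt\mu}\,\sqrt E+\log\log\frac1\varepsilon\Big)\tag{18}$$

iterations. In particular, the bound is $O(\sqrt E+\log\log(1/\varepsilon))$ under Assumption B, and for every zero-sum game satisfying (A1).

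For a zero-sum game satisfying (A1) with $0<G<\infty$, the number of iterations is also

$$O\Big((1+\sqrt G)\log\Big(2+\frac EG\Big)+\log\log\frac1\varepsilon\Big).\tag{19}$$

**Proof.** Put $z^0:=x^0$. For $k\ge1$, Proposition 3.1 provides a point $z^k$ with $g(z^k)=t_kg^0$. By (17) and Lemma 3.1,

$$\|z^k-x^k\|_{x^k}\le\delta/9,\qquad\|z^{k+1}-x^{k+1}\|_{x^k}\le\delta/9.$$

Let $m$ be any index with $t_m>0$. For $k<m$, the minimality of $t_{k+1}$ implies $\|x^{k+1}-x^k\|_{x^k}=\delta$. In the norm at $x^k$, the points $z^k$ and $z^{k+1}$ are therefore at least $7\delta/9$ apart, and both are within $2\delta$ of $x^k$. By (3), (5) and Lemma 3.1,

$$s(z^k,z^{k+1})\ge\gamma^2,\qquad\gamma:=\frac{\sqrt\mu\,\delta}{2C_0}.$$

With $e_k:=(g^0)^T(x^0-z^k)$, this reads

$$(t_k-t_{k+1})(e_{k+1}-e_k)\ge\gamma^2.$$

Both factors are positive, and $e_0=0$. The Cauchy–Schwarz inequality gives

$$(b-a)\gamma\le\sqrt{(t_a-t_b)\,e_b}\qquad\text{for }0\le a\le b\le m.\tag{20}$$

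For $k\le m$ we have $0\le s(z^k,x^*)=t_k(E-e_k)$, so $e_k\le E$. Taking $a=0$ and $b=m$ in (20) yields $m\le\sqrt E/\gamma$. This gives the first term of (18).

From the first iteration with $t_{k+1}=0$, the algorithm takes full Newton steps for $g=0$. Let $\lambda_k\le\delta$ be their local lengths, and put $q_k:=q(\lambda_k)\le1/100$. By (16), $\lambda_{k+1}\le q_k\lambda_k$. Hence

$$q_{k+1}\le q_k^2\big(1+\log(1/q_k)\big)\le q_k^{3/2}.$$

Also by (16), $\|g(x^{k+1})\|^*_{x^{k+1}}\le q_k$. The algorithm therefore stops after $O(\log\log(1/\varepsilon))$ further iterations. This proves (18).

Now suppose that $f_1=-f_2=f$. Convexity in each player's own variable gives

$$G\ge f(x_1^0,z_2^k)-f(z_1^k,x_2^0)\ge g(z^k)^T(x^0-z^k)=t_ke_k.$$

Partition the indices $0,\dots,m$ into groups. One group consists of those with $t_k\le G/E$. The remaining indices are grouped according to the interval $(2^{-j-1},2^{-j}]$ that contains $t_k$. There are $O(\log(2+E/G))$ groups.

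Let $a$ and $b$ be the first and last indices of a group. For the group with $t_k\le G/E$, we have $(t_a-t_b)e_b\le(G/E)E=G$. For every other group, $(t_a-t_b)e_b\le t_be_b\le G$. By (20), each group has at most $1+\sqrt G/\gamma$ elements. Since $\gamma$ is now an absolute constant, (19) follows. $\square$

For instance, suppose that $f$ is $\sigma$-strongly convex-concave on the whole space, and that each player's Hessian is $M$-Lipschitz *in that player's own variable*. Then $M^2f/(4\sigma^3)$ satisfies (A1). The first term of (18) becomes $O(M|\nabla f(x^0)|/\sigma^2)$, with no bound imposed on the mixed derivatives.

We next consider constrained games. Recall that a self-concordant function $F_i$ on $X_i$ is a $\nu_i$-*barrier*, with $\nu_i\ge1$, if its Newton decrement never exceeds $\sqrt{\nu_i}$. By [7, Section 2.3], such a function satisfies

$$\nabla F_i(y)^T(w-y)\le\nu_i,\qquad F_i\big(\tfrac{y+w}2\big)\le F_i(y)+\nu_i\log2\qquad(y,w\in X_i).\tag{21}$$

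**Corollary 4.1.** Let $X_1,X_2$ be bounded, with $\nu_i$-barriers $F_i$, and put $F:=F_1+F_2$ and $\nu:=\nu_1+\nu_2$. Let $f_1=-f_2$ be convex-concave and continuous on $\overline X$. Suppose that, for every $x\in X$ and every unilateral direction $h$ of player $i$,

$$|\nabla^3f_i(x)[h,h,h]|\le3\,\big(h^T\nabla^2f_i(x)h\big)\,\big(h^T\nabla^2F(x)h\big)^{1/2}.\tag{22}$$

Let $x^0$ minimize $F$, and let $\theta^2:=g(x^0)^T\nabla^2F(x^0)^{-1}g(x^0)$. Starting from $x^0$, a point with duality gap at most $\varepsilon$ on $\overline X$ can be found in

$$O\big(\sqrt\nu\,\log(2+\nu\theta/\varepsilon)\big)$$

Newton iterations.

Condition (22) is the usual compatibility condition for each player's own optimization problem. It holds automatically when the objectives are quadratic in the players' own variables.

**Proof.** For $\tau>0$, consider the game with objectives $\tau f_i+F_i$. By (22) and the inequality $3a\sqrt b+2b^{3/2}\le2(a+b)^{3/2}$ for $a,b\ge0$, it satisfies (A1). The sum of its objectives is separable, so $\mu=1$ and $\beta=0$. Its best responses are unique, interior, and continuous on $\overline X$. Brouwer's theorem therefore provides an equilibrium.

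Write $g_\tau:=\tau g+\nabla F$. The local norms $\|\cdot\|_{\tau,x}$ of this game are nondecreasing in $\tau$. Set $\varepsilon_0:=\rho/(4C_0^2)$, and suppose that

$$\|g_\tau(x)\|^*_{\tau,x}\le\varepsilon_0.\tag{23}$$

Let $\hat x$ be the equilibrium for the parameter $2\tau$, and put $\ell:=\|x-\hat x\|_{2\tau,x}$. Since $g_{2\tau}=2g_\tau-\nabla F$, (21) gives

$$\hat E:=g_{2\tau}(x)^T(x-\hat x)\le2\varepsilon_0\ell+\nu.$$

If $\ell<\rho$, then $\hat E\le2\nu$. If $\ell\ge\rho$, restrict the integral (5) to the part of the segment within distance $\rho$ of $x$. Lemma 3.1 gives $\hat E\ge\rho\ell/C_0^2=4\varepsilon_0\ell$, and again $\hat E\le2\nu$. By Theorem 4.1, $O(\sqrt\nu)$ iterations restore (23) with $2\tau$ in place of $\tau$.

If $\theta=0$, then $x^0$ is already an equilibrium. Otherwise, (23) holds at $x^0$ for $\tau=\varepsilon_0/\theta$. We double $\tau$ until $\tau\ge2\nu/\varepsilon$.

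Let $x$ be the final point, and let $w\in X_i$. By (F3), moving from $x_i$ to $(x_i+w)/2$ decreases $\tau f_i+F_i$ by at most $\varepsilon_0^2$. Convexity and (21) then imply

$$\tfrac\tau2\big(f_i(x)-f_i(w,x_{\neg i})\big)\le\nu_i\log2+\varepsilon_0^2\le\nu_i.$$

The duality gap is thus at most $2\nu/\tau\le\varepsilon$. $\square$

We now show that the square root in Theorem 4.1 is optimal. A *deterministic local method* chooses points $y^1,y^2,\dots$ in succession. Each point depends only on the germs of $f_1,f_2$ at the preceding points, so the method may use function values and derivatives of every order. Its output counts as one of these points.

**Theorem 4.2.** Let $N\ge2$ be even, and let $X_1=X_2=\mathbb R^{2N}$. For every deterministic local method there is a smooth zero-sum game with the following properties.

1. It satisfies Assumptions A and B and has an equilibrium.
2. At $x^0=0$, both $E$ and $G$ are at most $CN^2$.
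3. The method's points satisfy $\|g(y^k)\|^*_{y^k}>1$ for $k=1,\dots,N$. At each of these points, some player can gain more than $1/6$ by deviating.

**Proof.** *Construction.* Fix a smooth even function $\phi$ with $0<\phi''\le1$, such that $\phi(t)=t^2/2$ for $|t|\le1$ and $\phi''(t)=t^{-2}$ for $|t|\ge2$. Then $\phi'$ is bounded and $|\phi'''|\le C(\phi'')^{3/2}$.

Fix also $\pi(a,b):=ab\,\chi(a,b)$, where $\chi$ is smooth, vanishes near the origin, and equals $1$ outside the unit disc.

Let $u_1,\dots,u_N$ be orthonormal unilateral directions, belonging to player 1 for odd indices and to player 2 for even indices. Put $z_j:=u_j^Tx$ and $\sigma_j:=(-1)^{j+1}$. Define

$$f_0(x):=\frac{|x_1|^2-|x_2|^2}2+\sum_{j=2}^N\sigma_j\Big(\phi(z_j)-\frac{z_j^2}2\Big)+\eta\sum_{j=1}^{N-1}\sigma_j\pi(z_j,z_{j+1})-Rz_1.$$

The game is $f_1=-f_2=Af_0$. We will choose absolute constants $\eta\le1$ and $A\ge1$, and then a number $R$ of order $N$.

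*Self-concordance.* First take $A=1$. Complete the $u_j$ to an orthonormal basis of unilateral directions. The matrix $D$ is diagonal in this basis.

The pure second derivatives and all third derivatives of $\pi$ are bounded and vanish outside the unit disc. Inside the disc, $\phi''$ equals $1$ at both arguments. Thus, for small $\eta$, the diagonal entry of $D$ for $u_j$ lies in $[\frac12\phi''(z_j),2\phi''(z_j)]$ when $j\ge2$. All other diagonal entries lie in $[\frac12,2]$.

Each $z_j$ occurs in at most two of the terms $\pi$. Hölder's inequality therefore gives

$$|\nabla^3f_0(x)[h^1,h^2,h^3]|\le C\|h^1\|_x\|h^2\|_x\|h^3\|_x.$$

Multiplication by $A$ divides this constant by $\sqrt A$. Choose $A$ so that it becomes at most $2$. Assumption A follows at once. Assumption B follows by taking the directions $(h_1,-h_2),h,h$.

*Approximate equilibria.* Set $z_0=z_{N+1}=0$. Then

$$A^{-1}u_j^Tg(x)=\eta(z_{j+1}-z_{j-1})+(z_1-R)\mathbf 1_{\{j=1\}}+\psi_j(z),\tag{24}$$

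where the $\psi_j$ are continuous and bounded in absolute value by an absolute constant $B$. Put $M:=(B+2)/\eta$ and $R:=2NM$.

Suppose that $\|g(x)\|_x^*\le1$. Then $|u_j^Tg(x)|\le\sqrt{2A}\le2A$. By (24), $|z_{j+1}-z_{j-1}|\le M$ for $j\ge2$. Summing over the even indices gives

$$|z_1|\le NM/2.\tag{25}$$

The equation for $j=1$ gives $z_2\ge(R-NM/2)/\eta-M$. The remaining odd indices then give

$$z_N\ge\frac{R-NM/2}{\eta}-\frac{NM}2\ge NM>0.\tag{26}$$

*Existence and initial data.* The same two recursions show that the linear part of (24) is nonsingular. The functions $\psi_j$ are bounded, so Brouwer's theorem gives a zero of (24). The component of $g$ orthogonal to all the $u_j$ is $A$ times the corresponding component of $x$. Hence an equilibrium $x^*$ exists.

Since $g(0)=-ARu_1$, (25) gives $E=AR\,u_1^Tx^*\le AM^2N^2$. The function $\pi$ vanishes on both axes. Therefore $\inf f_0(\cdot,0)=-R^2/2$ and $\sup f_0(0,\cdot)=0$, so $G=2AM^2N^2$.

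*The resisting oracle.* After the method announces $y^k$, choose $u_k$ in the appropriate player's space, orthogonal to $y^1,\dots,y^k$ and to the earlier $u_j$. The dimension $2N$ permits this.

With all later directions chosen by the same rule, $u_j^Ty^k=0$ for every $j\ge k$. Near $y^k$, the terms $\phi(z_j)-z_j^2/2$ and $\pi(z_j,z_{j+1})$ with $j\ge k$ vanish. The germ of $f_0$ at $y^k$ thus depends only on $u_1,\dots,u_k$, so all answers are consistent with the final game.

Every one of $y^1,\dots,y^N$ has $z_N=0$. By (26), $\|g(y^k)\|^*_{y^k}>1$. Some player's Newton decrement therefore exceeds $1/\sqrt2$, and by (F3) that player can gain more than $1/6$. $\square$

We end this section by noting that Assumption B does not refer to the partition of the variables. Under that assumption, Theorem 3.1 and the bound (18) hold, with the same proofs and constants, for any number of players.

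## 5 Illustrative Examples

The first example shows that the logarithm in Theorem 3.1 is necessary under both assumptions. It adapts the classical counterexamples to uniform estimates for mixed derivatives; see [18].

**Example 5.1.** Let $n_1=n_2=1$ and $r\in(0,1/2]$. Put $\ell(x):=\log(x_1^2+x_2^2+r^2)$. Let $\zeta$ be a smooth, compactly supported function equal to $1$ on the unit disc. Consider

$$f_1=-f_2=\tfrac12(x_1^2-x_2^2)+\eta\,\zeta(x)\,x_1^2x_2\,\ell(x).$$

For $j=1,2,3$, the derivatives of $\ell$ of order $j$ are $O(|x|^{-j})$, uniformly in $r$. Every nonzero term of $\partial_1^3(x_1^2x_2\ell)$ and $\partial_2^3(x_1^2x_2\ell)$ contains a derivative of $\ell$. These two functions are therefore uniformly bounded. The second derivatives of $\zeta x_1^2x_2\ell$ are uniformly bounded as well. Hence (A1) holds for a small $\eta>0$ independent of $r$, and the equilibrium is the origin.

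However,

$$\partial_1^2\partial_2f_1(0)=4\eta\log r.$$

These games are thus not jointly self-concordant with any common constant.

At $x=(r,0)$, the Newton iterate $x^+$ satisfies

$$J(x)x^+=g(0)-g(x)+J(x)x=\big(0,\,-\eta r^2(1+\log(2r^2))\big).$$

As $r\to0$ we have $J(x)\to I$, so $|x^+|\sim2\eta r^2\log(1/r)$. The logarithm is needed both in (14) and in the uniform local rate of Newton's method.

For Assumption B, take a game with

$$g(x)=x+\eta\,\zeta(x)\,x_1\ell(x)\,(-x_2,x_1).$$

Inside the unit disc, the term in the second derivative of $t\mapsto h^Tg(x+th)$ that contains no derivative of $\ell$ vanishes, because $h^T(-h_2,h_1)=0$. The other terms are $O(\eta|h|^3)$, and $S=I+O(\eta)$. So Assumption B holds for small $\eta$, uniformly in $r$. The linearization error at $(r,0)$ is the negative of the one above.

The second example shows that the factor $1+\beta$ in (14) cannot simply be dropped for general-sum games.

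**Example 5.2.** Let $f_1=\frac12x_1^2+rx_1\sin(x_2/r)$ and $f_2=\frac12x_2^2$, with $r>0$. Conditions (A1) and (A2) hold with $\mu=1/2$, while (A3) requires $\beta\ge1/r$. At $x=0$ and $h=(0,\pi r)$, the linearization error equals $|h|$, however small $r$ is.

## 6 Final remarks

For two-player zero-sum games with an equilibrium, the hypothesis that makes Newton's method efficient on each player's own problem also makes it efficient on the game. The mixed third derivatives may be arbitrarily large. They cost one logarithm in the local error estimate and leave the order of the iteration count unchanged. In the general-sum games of Assumption A, only the interaction that remains in $f_1+f_2$ has to be controlled.

The results require monotonicity, so they do not cover the non-convex games of [1]. We also do not claim that each step passes the individual descent tests of that paper. The absolute constants in our proofs are large, and a practical implementation would have to choose $\delta$ adaptively.

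We leave open the optimal dependence on $\mu$ and $\beta$, and whether the logarithm in (19) is necessary. It would also be useful to know whether separate self-concordance suffices in pairwise zero-sum games, with constants independent of the number of players.
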